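# On a nonobtuse simplex, projected policy search for Q-learning must perturb along the inward normals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-timescale Q-learning algorithm of Bhatnagar and Babu perturbs a randomized policy along a Hadamard cycle and projects the result back onto a simplex. We determine which perturbations tolerate this projection, among all fixed, nonzero, bounded laws with mean zero. Suppose the simplex has no obtuse dihedral angle, as in their algorithm. Then the equilibria of the search approach optimality for all costs, as the perturbation size tends to zero, if and only if every perturbation points along an inward facet normal. With three or more actions, no symmetric law has this property on any simplex. With $N+1\ge3$ actions and nonincreasing step-sizes, the published algorithm can converge with positive probability to an action that loses any prescribed fraction below $(N-1)/(N+1)$ of the cost range. On the regular simplex, cycling through the inward normals gives, almost surely, an asymptotic error at most proportional to the perturbation size.

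*Keywords:* Q-learning; Two-timescale stochastic approximation; SPSA; Projection; Nonobtuse simplex

## 1. Introduction

Q-learning (Watkins & Dayan, 1992) solves a Markov decision process (MDP) from simulated transitions, and each of its updates requires a minimization over actions. Bhatnagar and Babu (2008) replace this minimization by a search over randomized policies on a faster timescale. The current policy is perturbed by an amount $\delta$ and projected onto the simplex of policies. One action is then sampled from it, and the Q-value of that action drives a gradient step.

The search uses simultaneous perturbation stochastic approximation (SPSA), in its one-measurement form (Spall, 1992, 1997). Away from constraints, this method leaves much freedom in the choice of perturbations, since mean zero and identity covariance already give the correct gradient to first order. Independent signs qualify, as do the Hadamard cycles of Bhatnagar, Fu, Marcus, and Wang (2003) and the cycles of minimal length of Chandramouli, Prabuchandran, Reddy, and Bhatnagar (2018).

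When measurements must be feasible, most analyses avoid projecting the perturbed point. Some keep the base point away from the boundary (Sadegh, 1997; Flaxman, Kalai, & McMahan, 2005; Tang, Ren, & Li, 2020). Others mix it with a Dirichlet vector (Lam & Zhang, 2021; Zrnic & Mazumdar, 2022). Among works that do project, Gros, Zanon, and Bemporad (2020) obtain unbiased gradients for the performance of a projected stochastic policy, and Jia, Lapucci, and Mansueto (2025) prove stationarity results for projected pattern search on smooth convex sets. For pattern search on polyhedra, the directions are known to need enough vectors conforming to the boundary (Lewis & Torczon, 2000). None of these results identifies the perturbation laws for which a projected gradient estimate is reliable.

In this paper, we answer that question for the policy search above. The question cannot be avoided there, since the objective is linear in the policy and the search is driven to the boundary. We find that the freedom of the unconstrained theory disappears: on a nonobtuse simplex, the only admissible directions are the inward normals of the facets (Theorem 1). Every other bounded mean-zero law with scalar covariance can trap the stochastic algorithm, for suitable costs, initial policy and step-sizes (Theorem 2). On the regular simplex, using the inward normals equally often gives an almost sure asymptotic error of order $\delta$ (Theorem 3). For the published Hadamard cycle, with at least three actions, trapping has positive probability from every initial policy (Theorem 4). Thus the convergence theorem of Bhatnagar and Babu needs correction. Their Hadamard cycle can nevertheless be kept, provided the simplex is changed.

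Section 2 describes the setting. Section 3 contains the classification and its consequences for the stochastic recursion. Section 4 works out a routing example, and Section 5 concludes.

## 2. Framework and algorithms

Consider an MDP with finitely many states, actions $0,\dots,N$ with $N\ge2$, transition probabilities $p(i,u,i')$, costs $g(i,u,i')\in[0,1]$ and discount factor $\alpha\in(0,1)$. The optimal Q-values $Q^*$ are the fixed point of

$$(HQ)(i,u)=\sum_{i'}p(i,u,i')\Big(g(i,u,i')+\alpha\min_vQ(i',v)\Big).\tag{1}$$

The map $H$ is an $\alpha$-contraction in the maximum norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm and ri for relative interior.

A randomized choice of action is encoded by a point $x$ of a full-dimensional simplex $K$ in an $N$-dimensional Euclidean space. Action $j$ has probability $\lambda_j(x)$, the $j$th barycentric coordinate. Let $\Gamma$ be the Euclidean projection onto $K$, and put

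$$\nu_j=\nabla\lambda_j,\qquad L_{jk}=\langle\nu_j,\nu_k\rangle .$$

The $\nu_j$ are the inward facet normals. Up to scale, their only linear relation is $\sum_j\nu_j=0$. Call $j$ and $k$ *adjacent* if $L_{jk}<0$. Every index has a neighbour, since the rows of $L$ sum to zero.

The simplex is *nonobtuse* if $L_{jk}\le0$ for all $j\ne k$. In that case $L$ is a graph Laplacian (Fiedler, 2011). The graph is connected, because the indicator of any component lies in the kernel of $L$. Two nonobtuse examples are:

- the simplex $PS=\{x\in\mathbf R^N:x\ge0,\ \sum_jx_j\le1\}$ of Bhatnagar and Babu, with $\nu_0=-\mathbf 1$ and $\nu_j=e_j$ for $j\ge1$;
- the regular simplex $K_{\rm reg}=\{x\in\mathbf R^{N+1}:x\ge0,\ \sum_jx_j=1\}$, with $\nu_j=e_j-\mathbf 1/(N+1)$.

### 2.1. Perturbation sequences

Throughout, $\mu$ is a law with bounded support and mean zero that is not concentrated at the origin, and $w$ denotes a vector with law $\mu$. The perturbations $w_n$ are either independent samples from $\mu$, or a deterministic periodic sequence whose empirical law over one period is $\mu$.

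We call $\mu$ *white* if its covariance is a multiple of the identity, and *symmetric* if $-w$ has law $\mu$. Hadamard cycles and independent signs are white. We call $\mu$ *inward* if it is carried by the rays $\{\rho\nu_j:\rho\ge0\}$, $0\le j\le N$. Since its mean is zero, an inward law gives positive mass to each of the $N+1$ open rays.

### 2.2. The algorithm

Let $a(n)>0$ be nonincreasing, let $0<b(n)\le1$, and assume

$$\sum_na(n)=\sum_nb(n)=\infty,\quad\sum_n\big(a(n)^2+b(n)^2\big)<\infty,\quad b(n)=o(a(n)).\tag{2}$$

Fix $\delta>0$ and set $Q_0=0$. At step $n$, draw an action $\psi_n(i)$ for each state $i$ from the policy $\Gamma(x_n(i)+\delta w_n)$. Independently draw a successor $\eta=\eta_n(i,u)$ from $p(i,u,\cdot)$ for each pair $(i,u)$. Then set

$$Q_{n+1}(i,u)=Q_n(i,u)+b(n)\big(g(i,u,\eta)+\alpha Q_n(\eta,\psi_n(\eta))-Q_n(i,u)\big),\tag{3}$$

$$x_{n+1}(i)=\Gamma\Big(x_n(i)-a(n)\frac{Q_n(i,\psi_n(i))}{\delta}\,w_n\Big).\tag{4}$$

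Note that $0\le Q_n\le1/(1-\alpha)$. Algorithm-1 of Bhatnagar and Babu (2008) is the case $K=PS$, $w_n=-\Delta_n$, where $\Delta_n$ is their Hadamard cycle.

### 2.3. Equilibria and soundness

For a cost vector $c\in\mathbf R^{N+1}$, let $f_c(x)=\sum_jc_j\lambda_j(x)$. When the Q-values at a state equal $c$, the mean gradient estimate in (4) is

$$h(x,c)=\delta^{-1}E\big[\big(f_c(\Gamma(x+\delta w))-f_c(x)\big)w\big].\tag{5}$$

Let $C(x)$ be the cone generated by the $\nu_j$ with $\lambda_j(x)=0$. A point $x$ minimizes $f_c$ on $K$ exactly when $\nabla f_c\in C(x)$. We call $x$ an *equilibrium* if $h(x,c)\in C(x)$, that is, if it is a rest point of the projected ordinary differential equation (ODE) associated with (4).

The law $\mu$ is *sound* on $K$ if, for every $c$ and $\varepsilon>0$, all equilibria satisfy $f_c(x)\le\min_jc_j+\varepsilon$ once $\delta$ is small enough.

## 3. Convergence analysis

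### 3.1. The mean estimate on a face

For a proper subset $J\subset\{0,\dots,N\}$, let $F_J$ be the face on which $\lambda_j=0$ for all $j\in J$. Let $C_J$ and $V_J$ be the cone and the subspace generated by $\{\nu_j:j\in J\}$, and let $P_J$ be the orthogonal projector onto $V_J$. Let $\Pi_J$ be the projection onto the tangent cone

$$T_J=\{z:\langle\nu_j,z\rangle\ge0\text{ for all }j\in J\}.$$

It acts only on the component in $V_J$. Define a linear map by

$$G_Jq=E\big[\langle q,\Pi_Jw\rangle\,w\big].$$

If $x^*\in\operatorname{ri}F_J$, then for small $|z|$ and small $\delta$,

$$\Gamma(x^*+z)=x^*+\Pi_Jz,\qquad h(x^*,c)=G_J\nabla f_c.\tag{6}$$

In particular, the distortion caused by the projection does not decrease with $\delta$.

Call $(J,q)$ a *false pair* if $q\notin C_J$ and $G_Jq\in C_J$. Call it *strict* if moreover $G_Jq\in\operatorname{ri}C_J$. After positive scaling, any $q$ equals $\nabla f_c$ for some $c\in[0,1]^{N+1}$. By (6), a false pair therefore gives a fixed nonoptimal point that is an equilibrium for all small $\delta$. Hence a sound law has no false pair.

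**Lemma 1.** *Define $M$ by $P_JG_J\nu_j=\sum_{k\in J}M_{kj}\nu_k$ for $j\in J$. Suppose that $M$ is entrywise nonnegative with positive diagonal, and that $G_J\nu_j$ is not a multiple of $\nu_j$ for some $j\in J$. Then there is a false pair. If $\mu$ is white, there is a strict one.*

**Proof.** Suppose that $G_Jq\in C_J$ always implies $q\in C_J$. The cone $C_J$ contains no line, so $G_J$ is invertible and $G_J^{-1}C_J\subset C_J$. It follows that $G_J$ preserves $V_J$, that it acts there by $M$, and that $M^{-1}\ge0$. For $j\ne k$,

$$0=(MM^{-1})_{jk}\ge M_{jj}(M^{-1})_{jk}.$$

So $M^{-1}$ and $M$ are diagonal, contrary to the hypothesis. A false pair $(J,q)$ thus exists.

If $\mu$ is white, then $G_J$ is a positive multiple of the identity on $V_J^\perp$. Adding a suitable vector of $V_J^\perp$ to $\sum_{j\in J}\nu_j$ gives $q_0$ with $G_Jq_0=\sum_k(M\mathbf 1)_k\nu_k\in\operatorname{ri}C_J$. Then $(J,q+\varepsilon q_0)$ is a strict false pair for small $\varepsilon>0$. □

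Write $s_j=\langle\nu_j,w\rangle$ and, for a given $J$, $r_j(w)=\langle\nu_j,\Pi_Jw\rangle$. We shall use a standard fact (Berman & Plemmons, 1994): a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, which is strictly positive if the graph of the matrix is connected. Part (a) below is the familiar comparison principle for such matrices (cf. Cottle & Veinott, 1972).

**Lemma 2.** *Suppose $L_{jk}\le0$ for all distinct $j,k\in J$.*

*(a) For $j\in J$, we have $0\le r_j\le s_j^+$, and $r_j$ is a nondecreasing, positively homogeneous function of $(s_k)_{k\in J}$.*

*(b) Suppose $J$ is the vertex set of a path from $j$ to $l\ne j$. Define $t\in V_J$ by $\langle t,\nu_k\rangle=1_{\{k=l\}}$ for $k\in J$, and let $\phi(\sigma)=r_j(\nu_j+\sigma t)$. Then $t\in C_J$, $\phi(0)>0$, and $\sigma(\phi(\sigma)-\phi(0))>0$ for all $\sigma\ne0$.*

**Proof.** We have $\Pi_Jw=w+\sum_{k\in J}\ell_k\nu_k$, where $\ell$ is determined by

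$$\ell\ge0,\qquad r=s+L_{JJ}\ell\ge0,\qquad\ell_kr_k=0\quad(k\in J).\tag{7}$$

If $r_j>0$, then $\ell_j=0$ and so $r_j\le s_j$. Homogeneity is clear.

Let $s'\ge s$, with solution $(\ell',r')$, and put $v=(\ell'-\ell)^+$. On the support of $v$ we have $r'=0$, and hence $L_{JJ}(\ell'-\ell)\le0$ there. The signs of the off-diagonal entries give

$$v^{\mathsf T}L_{JJ}v\le v^{\mathsf T}L_{JJ}(\ell'-\ell)\le0.$$

Thus $\ell'\le\ell$. If $r_j>0$, then $\ell_j=\ell'_j=0$, and (7) gives $r'_j\ge r_j$. This proves (a).

For (b), the coefficients of $t$ form a column of $L_{JJ}^{-1}$, so $t\in C_J$. Let $I=J\setminus\{j\}$, which is connected, and put

$$\ell_j(\sigma)=0,\qquad\ell_I(\sigma)=-L_{II}^{-1}(L_{Ij}+\sigma e_l).$$

Every entry of $\ell_I(0)$ is positive. For $w=\nu_j+\sigma t$, this choice gives $r_I=0$ and

$$r_j=L_{jj}-L_{jI}L_{II}^{-1}L_{Ij}+\sigma\ell_l(0).$$

The constant term is a positive Schur complement, so (7) holds for small $|\sigma|$. Hence $\phi$ is positive and strictly increasing near zero. By (a), it is nondecreasing everywhere. □

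### 3.2. Classification of the sound laws

The next argument compares neighbouring faces. Correct behaviour on facet $j$ forces the perturbations that move into $K$ from that facet to point along $\nu_j$ on average. Correct behaviour on smaller faces then forbids any spread around this average.

**Proposition 1.** *A false pair exists in each of the following cases:*

*(i) $K$ is nonobtuse and $\mu$ is not inward;*

*(ii) $K$ is any simplex, and $\mu$ is symmetric or has a density.*

*If $\mu$ is also white, a strict false pair exists.*

**Proof.** Assume that there is no false pair, or that $\mu$ is white and there is no strict one. The covariance $G_\emptyset$ is nonsingular, since a nonzero kernel vector would give a false pair with $J=\emptyset$. As $Es_j=0$, it follows that $\Pr(s_j>0)>0$ for every $j$.

For $J=\{j\}$ we have $r_j=s_j^+$ and $M=E[(s_j^+)^2]/L_{jj}>0$. Lemma 1 yields

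$$E[s_j^+w]\in\mathbf R\nu_j.\tag{8}$$

Let $K$ be nonobtuse. We prove, by induction on the graph distance $m$ between $j$ and $l$, that almost surely

$$s_j>0\ \Longrightarrow\ s_l=s_jL_{lj}/L_{jj}.\tag{9}$$

The case $m=0$ is trivial. For $m\ge1$, let $J$ be the vertex set of a shortest path from $j$ to $l$. If $J$ contains every index, then (9) follows from the induction hypothesis and $\sum_ks_k=\sum_kL_{kj}=0$. Otherwise, we compute the columns of the matrix $M$ in Lemma 1.

Let $k$ be an interior vertex of the path. On $\{s_k>0\}$, the induction hypothesis gives $P_Jw=s_k\nu_k/L_{kk}$. Off this event $r_k(w)=0$. Since $r_k(\nu_k)=|\Pi_J\nu_k|^2>0$, the vector $P_JG_J\nu_k$ is a positive multiple of $\nu_k$.

Next consider the endpoint $j$, and let $E_j$ denote the integral over $\{s_j>0\}$. On this event, the induction hypothesis gives

$$P_Jw=\rho(\nu_j+\sigma t),\qquad\rho=s_j/L_{jj},\qquad\rho\sigma=s_l-\rho L_{lj},$$

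with $t$ as in Lemma 2. Taking the inner product of (8) with $\nu_l-(L_{lj}/L_{jj})\nu_j$ shows that $E_j[\rho^2\sigma]=0$. Since $r_j(w)=\rho\phi(\sigma)$ on this event and $r_j(w)=0$ elsewhere,

$$P_JG_J\nu_j=E_j[\rho^2\phi(\sigma)]\,\nu_j+E_j\big[\rho^2\sigma(\phi(\sigma)-\phi(0))\big]\,t.\tag{10}$$

The first coefficient is positive, because $\{s_j>0,\ \sigma\ge0\}$ has positive probability. The second is nonnegative, and $t\in C_J$. The same argument applies at the endpoint $l$.

Thus $M$ is nonnegative with positive diagonal. By Lemma 1, $G_J\nu_j$ must be a multiple of $\nu_j$. As $t$ is nonzero and orthogonal to $\nu_j$, the second coefficient in (10) vanishes. Lemma 2(b) now gives $\sigma=0$ almost surely on $\{s_j>0\}$, which is (9).

Every nonzero $w$ has some $s_j>0$, and then (9), taken for all $l$, says that $w=s_j\nu_j/L_{jj}$. Hence $\mu$ is inward. This settles case (i).

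For an arbitrary simplex, choose adjacent $j,l$. The step $m=1$ used only $L_{jl}<0$ and $N\ge2$, so (9) holds for both $(j,l)$ and $(l,j)$. A hyperplane therefore has positive mass, which excludes a density. Suppose $\mu$ is symmetric. On $\{s_j>0\}$ we have $s_l=s_jL_{lj}/L_{jj}<0$. Applying (9) to $-w$ gives $s_j=s_lL_{jl}/L_{ll}$. Hence $L_{jl}^2=L_{jj}L_{ll}$, which contradicts the linear independence of $\nu_j$ and $\nu_l$. This settles case (ii). □

**Theorem 1.** *Let $N\ge2$, and let $\mu$ be a nonzero bounded law with mean zero. If $K$ is nonobtuse, the following are equivalent:*

*(a) $\mu$ is sound on $K$;*

*(b) $\mu$ is inward;*

*(c) for every $\delta>0$ and every $c$, each equilibrium minimizes $f_c$.*

*On an arbitrary simplex, $\mu$ is not sound if it is symmetric or has a density.*

**Proof.** Proposition 1 gives (a)⇒(b) and the last assertion, and (c)⇒(a) is immediate. It remains to prove (b)⇒(c).

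Let $y=\Gamma(x+\tau\nu_j)$ with $\tau>0$. The optimality conditions for the projection give

$$\lambda(y)-\lambda(x)=Lu,\qquad u=\tau e_j+\ell,\quad\ell\ge0,\quad\ell_k\lambda_k(y)=0.\tag{11}$$

For $k\ne j$, either $\lambda_k(y)=0$, or $u_k=0$ and so $(Lu)_k\le0$. In both cases $m_k:=\lambda_k(x)-\lambda_k(y)$ lies in $[0,\lambda_k(x)]$. Thus the perturbation only moves probability towards action $j$, and

$$f_c(y)-f_c(x)=\sum_{k\ne j}m_k(c_j-c_k).\tag{12}$$

For an inward law, $h(x,c)=\sum_j\varphi_j\nu_j$, where $\varphi_j$ is the integral of (12) against a nonzero positive measure in $\tau$.

At an equilibrium $x$, there is a number $\varphi$ such that $\varphi_j\ge\varphi$ for all $j$, with equality whenever $\lambda_j(x)>0$. For a costliest action among those of positive probability, (12) is nonnegative. Hence $\varphi\ge0$, and so every $\varphi_j\ge0$.

Let $B$ be the set of optimal actions. For $j\in B$, (12) is nonpositive, so it must vanish for some $\tau_j>0$. The corresponding vector $u^j$ in (11) satisfies $(Lu^j)_k=0$ for all $k\notin B$. Then $u=\sum_{j\in B}u^j$ is nonnegative, is positive on $B$, and satisfies $(Lu)_k=0$ off $B$.

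Suppose $\lambda_k(x)>0$ for some $k\notin B$. None of the chosen perturbations changes this coordinate, so (11) gives $u_k=0$. But at any zero $k$ of $u$, the equation $(Lu)_k=0$ forces $u$ to vanish at all neighbours of $k$. Connectedness gives $u=0$, a contradiction. □

The two-measurement estimate, which uses both $\Gamma(x+\delta w)$ and $\Gamma(x-\delta w)$, has mean (5) for the symmetrized law. It is therefore unsound on every simplex with $N\ge2$. This includes central finite differences with projected evaluation points.

### 3.3. False equilibria trap the algorithm

Fix a state $i$, and write $x_n=x_n(i)$ and $c_n=Q_n(i,\cdot)$. Recursion (4) takes the form

$$x_{n+1}=\Gamma\big(x_n-a(n)(h(x_n,c_n)+\xi_n)\big),\tag{13}$$

with $\xi_n$ bounded. Let $\mathcal F_n$ be the history before step $n$, and let $A_m=\sum_{n\ge m}a(n)^2$. Constants $C$ below may depend on $\delta$ and $\{b(n)\}$, but not on $m$ or $\{a(n)\}$.

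**Lemma 3.** *For any Lipschitz vector field $v$ on $K$, the series $\sum_na(n)\langle v(x_n),\xi_n\rangle$ converges almost surely. If $A_m\le1$, then*

$$E\Big[\sup_{k\ge m}\Big|\sum_{n=m}^ka(n)\langle v(x_n),\xi_n\rangle\Big|\ \Big|\ \mathcal F_m\Big]\le C\sqrt{A_m}.$$

**Proof.** The contribution of $\xi_n-E[\xi_n|\mathcal F_n]$ is an $L^2$-bounded martingale, to which Doob's inequality applies. For independent perturbations, $E[\xi_n|\mathcal F_n]=0$.

For perturbations of period $R$, the remaining terms have the form $a(n)D_n(x_n,c_n)$. The functions $D_n$ are bounded, Lipschitz and periodic in $n$, and they sum to zero over a period. The increments of $x_n$ and $c_n$ are $O(a(n))$ and $O(b(n))$. So a full period starting at $n$ contributes at most

$$C\Big(a(n)-a(n+R)+a(n)\sum_{k=n}^{n+R-1}(a(k)+b(k))\Big)$$

in absolute value, and an incomplete period contributes at most $Ca(n)$. Telescoping and the Cauchy–Schwarz inequality give both assertions. □

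For $c\in[0,1]^{N+1}$, let $\mathcal M(c)$ be the following deterministic MDP. Every action leads from state 1 to state 2 at zero cost. Action $j$ leads from state 2 to state 3 at cost $c_j$. State 3 is absorbing and has zero cost. Then

$$Q_n(2,\cdot)=\beta_nc,\qquad\beta_n=1-\prod_{k<n}(1-b(k))\uparrow1.$$

At state 1, recursion (3) averages the values $\alpha\beta_nc_{\psi_n(2)}$, and its weighted martingale noise has a convergent sum. Hence, with $x_n=x_n(2)$, almost surely

$$\liminf_nQ_n(1,u)\ge\alpha\liminf_nf_c(\Gamma(x_n+\delta w_n)),\qquad Q^*(1,u)=\alpha\min_jc_j.\tag{14}$$

**Lemma 4.** *Consider $\mathcal M(c)$. Let $x^*\in\operatorname{ri}F_J$ satisfy $h(x^*,c)\in\operatorname{ri}C_J$, and suppose that near $x^*$ the vector $h(x,c)$ depends only on $z=P_J(x-x^*)$. For each $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If $A_m\le\varepsilon'$, then on $\{|x_m-x^*|\le\varepsilon'\}$, with conditional probability at least $1/2$,*

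$$\sup_{n\ge m}|x_n-x^*|\le\varepsilon\quad\text{and}\quad z_n:=P_J(x_n-x^*)\to0.$$

**Proof.** Near $x^*$ we have $|h(x,c)-h(x^*,c)|\le C|z|$. Also, $h(x^*,c)$ lies in $V_J$ and has positive inner product with every nonzero vector of $T_J\cap V_J$. After decreasing $\varepsilon$, there is therefore $\kappa>0$ such that

$$\langle h(x,c),z\rangle\ge\kappa|z|,\qquad|(I-P_J)h(x,c)|\le C|z|$$

whenever $x\in K$ and $|x-x^*|\le\varepsilon$. Taking $\varepsilon$ and $\varepsilon'$ small, we may also assume that the first identity in (6) applies to every update made from this ball. Until the ball is left,

$$|z_{n+1}|^2\le|z_n|^2-2\kappa a(n)\beta_n|z_n|-2a(n)\langle z_n,\xi_n\rangle+Ca(n)^2,\tag{15}$$

$$(I-P_J)(x_{n+1}-x_n)=-a(n)(I-P_J)\big(\beta_nh(x_n,c)+\xi_n\big).\tag{16}$$

By Lemma 3 and Markov's inequality, with conditional probability at least $1/2$ all partial sums from time $m$ of the noise terms in (15) and (16) have size at most $C\sqrt{\varepsilon'}$. On this event, summing (15) bounds both $|z_{n+1}|^2$ and $\sum_{k=m}^na(k)\beta_k|z_k|$ by $C\sqrt{\varepsilon'}$. Summing (16) then bounds the displacement along the face by $C\sqrt{\varepsilon'}$. For small $\varepsilon'$, there can be no first exit from the ball.

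Finally, (15) and Lemma 3 show that $|z_n|^2$ converges and that $\sum_na(n)\beta_n|z_n|<\infty$. The limit must be zero. □

**Theorem 2.** *Let $\mu$ be white, and suppose case (i) or (ii) of Proposition 1 holds. There exist $c\in[0,1]^{N+1}$, $x^*\in K$ and $\gamma,\delta_0>0$ with the following property. Run (3)–(4) on $\mathcal M(c)$ with $\delta\le\delta_0$ and $x_0(2)=x^*$. If $\sum_na(n)^2$ is small enough, depending on $\delta$ and $\{b(n)\}$, then*

$$\Pr\Big(\liminf_n\|Q_n-Q^*\|\ge\gamma\Big)\ge\tfrac12 .$$

**Proof.** Take a strict false pair $(J,q)$, scaled so that $q=\nabla f_c$ with $c\in[0,1]^{N+1}$. Take $x^*\in\operatorname{ri}F_J$, and let $\gamma_0=f_c(x^*)-\min_jc_j>0$. For small $\delta$ and $x$ near $x^*$, (6) gives

$$h(x,c)=\delta^{-1}E\big[\langle q,\Pi_J(z+\delta w)-z\rangle w\big].$$

So Lemma 4 applies with $m=0$. Choose $\varepsilon$ and $\delta_0$ so that also $|q|(\varepsilon+\delta_0\sup|w|)\le\gamma_0/2$. Then (14) gives the result with $\gamma=\alpha\gamma_0/2$. □

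On $PS$, an inward law gives positive mass to the ray of $-\mathbf 1$, so its coordinates are positively correlated. Theorem 2 therefore applies to *every* white law on $PS$.

### 3.4. Convergence with the inward normals

We now take $K=K_{\rm reg}$ and let $\mu$ be uniform on $\{\nu_0,\dots,\nu_N\}$. Then

$$h(x,c)=\frac1{N+1}\sum_jd_j\nu_j,\qquad d_j=\delta^{-1}\langle c,\Gamma(x+\delta\nu_j)-x\rangle .$$

**Lemma 5.** *Let $\delta\le1$. Let $A$ be the support of $x$, and let $\bar c_A$ be the average of $c$ over $A$. Then*

$$\sum_{j\in A}(c_j-\bar c_A)d_j\ge\frac14\sum_{j\in A}(c_j-\bar c_A)^2.$$

**Proof.** We have $\Gamma(x+\delta\nu_j)=(x+\delta e_j-\tau_j\mathbf 1)^+$, where

$$\tau_j+\sum_{k\ne j}\min(x_k,\tau_j)=\delta .$$

Define $\tau$ by $\tau+\sum_k\min(x_k,\tau)=\delta$. Then $\tau\le\tau_j$ for all $j$. Also $\tau\le\delta/2$, because $\sum_k\min(x_k,\tau)\ge\tau$. Consider the nonnegative matrix

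$$B_{jj}=\tau_j-\min(x_j,\tau),\qquad B_{jk}=\min(x_k,\tau_j)-\min(x_k,\tau)\quad(k\ne j).$$

It satisfies

$$\delta d_j=\delta c_j-(Bc)_j-\sum_k\min(x_k,\tau)c_k.\tag{17}$$

Each row of $B$ sums to $\tau$. In particular $B_{jj}\le\tau$, that is, $\tau_j-\tau\le\min(x_j,\tau)$. Each column sum is consequently at most

$$\tau+\sum_j(\tau_j-\tau)\le\tau+\sum_j\min(x_j,\tau)=\delta .$$

Adding a constant to $c$ does not change $d$, so assume $\bar c_A=0$. Since $B_{jk}=0$ for $j\in A$ and $k\notin A$,

$$\sum_{j\in A}c_j(Bc)_j\le\frac12\sum_{j,k\in A}B_{jk}(c_j^2+c_k^2)\le\frac{3\delta}4\sum_{j\in A}c_j^2 .$$

Multiply (17) by $c_j$ and sum over $A$. The last term of (17) drops out, and the claim follows. □

**Theorem 3.** *Let $K=K_{\rm reg}$ and $0<\delta\le1$. Let $w_n$ run cyclically through $\nu_0,\dots,\nu_N$, or be drawn uniformly from them. For every MDP of Section 2, all initial policies and all step-sizes as in Section 2.2, almost surely*

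$$\langle x_n(i),Q_n(i,\cdot)\rangle-\min_uQ_n(i,u)\to0\quad\text{for each }i,\qquad\limsup_n\|Q_n-Q^*\|\le\frac{\alpha\delta}{(1-\alpha)^2}.$$

**Proof.** We use the ODE method (Kushner & Clark, 1978). Fix a state, and interpolate $(x_n,c_n)$ linearly at the times $\sum_{k<n}a(k)$. The interpolation is bounded and Lipschitz. Any sequence of shifts tending to infinity thus has a subsequence converging locally uniformly to some $(x(t),c)$, $t\in\mathbf R$. Here $c$ is constant because $b(n)=o(a(n))$.

For each vertex $v$ of $K$, (13) gives

$$|x_{n+1}-v|^2\le|x_n-v|^2-2a(n)\langle h(x_n,c_n)+\xi_n,x_n-v\rangle+Ca(n)^2.$$

Sum this inequality, pass to the limit using Lemma 3, and differentiate. For almost every $t$ we obtain $\langle\dot x+h(x,c),v-x\rangle\ge0$ for all $v$, that is, $\dot x+h(x,c)\in C(x)$.

At such a time, let $A$ be the support of $x(t)$. The coordinates outside $A$ are at a minimum and have derivative zero. Hence $(N+1)\dot x_j=-(d_j-\bar d_A)$ for $j\in A$. By Lemma 5,

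$$\frac d{dt}f_c(x(t))\le-\frac1{4(N+1)}\sum_{j\in A}(c_j-\bar c_A)^2.\tag{18}$$

Suppose $f_c(x(t))$ is constant on an interval. For almost every $t$ in it, $c$ is then constant on $A$, so that $d_j=0$ on $A$ and $\dot x=0$. The point $x(t)$ is an equilibrium, and it is optimal by Theorem 1.

Let $U_n=f_{c_n}(x_n)-\min_jc_n(j)$ and $U=\limsup_nU_n$. Take the shifts along a subsequence on which $U_n\to U$. The limiting gap equals $U$ at time zero, never exceeds $U$, and is nonincreasing by (18). It therefore equals $U$ for all $t\le0$. The preceding paragraph gives $U=0$, which is the first assertion.

A perturbation moves at most $\delta$ of probability, and $0\le Q_n\le1/(1-\alpha)$. So (3) can be written as

$$Q_{n+1}=Q_n+b(n)(HQ_n-Q_n+\epsilon_n+\zeta_n),\qquad\limsup_n\|\epsilon_n\|\le\frac{\alpha\delta}{1-\alpha},$$

where the $\zeta_n$ are bounded martingale differences. The tails $Z_n=\sum_{k\ge n}b(k)\zeta_k$ tend to zero almost surely. With $W_n=Q_n+Z_n-Q^*$, the contraction property gives

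$$\|W_{n+1}\|\le\big(1-(1-\alpha)b(n)\big)\|W_n\|+b(n)\big(2\|Z_n\|+\|\epsilon_n\|\big).$$

The second assertion follows from $\sum_nb(n)=\infty$. □

Theorem 3 also shows how to retain the Hadamard cycle. Duplicate actions, if necessary, so that $N+1$ is a power of two. The vectors $w^0,\dots,w^N$ in one period of $-\Delta_n$ then sum to zero and satisfy $\langle w^j,w^k\rangle=(N+1)1_{\{j=k\}}-1$. The map $\pi\mapsto\sum_j\pi_jw^j$ is therefore a similarity from $K_{\rm reg}$ onto $\operatorname{conv}\{w^0,\dots,w^N\}$, and it takes $\nu_j$ to $w^j$. Hence the published recursion satisfies Theorem 3 when $PS$ is replaced by this convex hull, with policies read from barycentric coordinates.

## 4. A routing example

The MDP $\mathcal M(c)$ describes a source, a router and a destination, with $N+1$ parallel links on the last hop. For sign perturbations on $PS$, the trap can be computed explicitly. Neither a special initial policy nor small step-sizes are needed to reach it.

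**Theorem 4.** *Let $K=PS$ with $N\ge2$, and let $\mu$ be any white mean-zero law on $\{\pm1\}^N$. Let*

$$c=(0,\theta,1,\dots,1),\qquad0<\theta<\frac{N-1}{N+1}.$$

*Run (3)–(4) on $\mathcal M(c)$ with any $\delta\le1/2$, any initial policy and any step-sizes as in Section 2.2. Then $Q^*(1,u)=0$, but with positive probability*

$$x_n(2)\to e_1\qquad\text{and}\qquad\liminf_nQ_n(1,u)\ge\alpha\theta(1-\delta).$$

**Proof.** Write $w^{(j)}$ for the coordinates of $w$, and let $p_0=\Pr(w=-\mathbf 1)$. Since $E(\sum_jw^{(j)}-1)^2=N+1$, we have $p_0\le1/(N+1)$. Hence

$$(1-\theta)/2-p_0>0.\tag{19}$$

The projection has the form $y=\Gamma(x+\delta w)=(x+\delta w-\tau\mathbf 1)^+$, where $0\le\tau\le\delta$, and $\sum_jy_j=1$ if $\tau>0$.

*The vertex $e_1$ attracts.* Let $D(w)=\delta^{-1}(f_c(\Gamma(e_1+\delta w))-\theta)$. There are three cases.

- If $w^{(1)}=1$, then $\tau=\delta$ and $D=0$.
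- If $w=-\mathbf 1$, then $\tau=0$ and $D=-\theta$.
- If $w^{(1)}=-1$ and $w$ has $k\ge1$ positive entries, then $\tau=\delta(k-1)/(k+1)$ and $D=2k(1-\theta)/(k+1)\ge1-\theta$.

Now $h=h(e_1,c)=E[D(w)w]$, and the coordinates of $w$ are pairwise independent. So for $j\ge2$,

$$\langle h,e_j-e_1\rangle\ge\frac{1-\theta}2>0,\qquad\langle h,-e_1\rangle\ge\Big(\frac12-p_0\Big)(1-\theta)-p_0\theta>0,$$

where the last inequality is (19). Thus $h$ lies in the interior of $C(e_1)$. At a vertex $P_J$ is the identity, so Lemma 4 applies at $e_1$.

*The vertex can be reached.* Put $\chi(w)=\theta$ if $w^{(1)}=1$, $\chi(-\mathbf 1)=0$, and $\chi(w)=1$ otherwise. We claim that for every $x$ and $w$, some action $u$ of positive probability under $y$ satisfies

$$c_u\langle w,x-e_1\rangle=\chi(w)\langle w,x-e_1\rangle.\tag{20}$$

If $w=-\mathbf 1$, take $u=0$. Otherwise, if $\tau<\delta$, take the least $u$ with $w^{(u)}=1$. If $\tau=\delta$, then $y=x$, $\sum_jx_j=1$, and $w$ equals one on the support of $x$. Take any $u$ in that support. When $w^{(1)}=-1$, this action has cost one. When $w^{(1)}=1$, both sides of (20) vanish. This proves the claim.

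Consider the process in which such an action is always chosen. We have

$$E[\chi(w)w]=p_0\mathbf 1-\frac{1-\theta}2e_1 .$$

By (19), the inner product of this vector with $x-e_1$ is at least $\kappa|x-e_1|$ throughout $PS$, for some $\kappa>0$. By (20) and the averaging argument in Lemma 3,

$$|x_{n+1}-e_1|^2\le|x_n-e_1|^2-2\kappa\delta^{-1}a(n)\beta_n|x_n-e_1|+\epsilon_n,$$

where $\sum_n\epsilon_n$ converges almost surely. This process therefore converges to $e_1$. Each of its finite paths has positive probability under the original algorithm.

It follows that, for some $m$ with $A_m\le\varepsilon'$, the original algorithm has $|x_m-e_1|\le\varepsilon'$ with positive probability. Lemma 4 gives convergence to $e_1$ with positive probability. The bound on $Q_n$ follows from (14) and $D\ge-\theta$. □

For instance, take three links with costs $(0,\frac13,1)$. At the policy that always uses the second-best link, the true gradient and its mean estimate are

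$$\nabla f_c=-\tfrac13\nu_0+\tfrac23\nu_2,\qquad h(e_1,c)=\tfrac1{12}\nu_0+\tfrac13\nu_2 .$$

The coefficient of the best link has the wrong sign for every $\delta\le1/2$.

Theorem 4 contradicts Theorem 1 of Bhatnagar and Babu (2008), read as an almost sure bound on the asymptotic error that vanishes with $\delta$. Their Taylor expansion treats the displacement of the policy as $\delta w$, whereas on a face it is $\delta\Pi_Jw$. We do not claim that the probability of failure stays bounded away from zero when $\delta\to0$ with the step-sizes held fixed.

## 5. Conclusions

On a nonobtuse simplex, projecting the perturbed policy leaves no choice of directions: a fixed bounded mean-zero law is sound exactly when it is carried by the inward facet normals. The usual requirement of scalar covariance does not ensure this. On the simplex of Bhatnagar and Babu, with three or more actions, it is incompatible with it. Aligning the simplex with the Hadamard cycle removes the difficulty.

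Some questions remain open. For obtuse simplices we have excluded symmetric laws and laws with a density, but have not decided whether any sound law exists. For general inward laws, including those on $PS$, we have proved that all equilibria are optimal, while almost sure convergence is proved only in the setting of Theorem 3. Finally, the costs in Theorem 2 are specially chosen when the trapping face is not a vertex. It would be of interest to know whether every unsound law fails on an open set of costs.
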